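\documentclass[reqno]{amsart}
\usepackage{hyperref}
\usepackage{amssymb}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{lemma}[Lemma]{Lemma}
\newtheorem{definition}[Lemma]{Definition}
\numberwithin{equation}{section}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Cheap controls for second grade fluids]
{On cheap optimal controls for two-dimensional second grade fluids:
uniqueness and symmetry breaking at the wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider velocity tracking for a two-dimensional second grade fluid with Navier slip, when the cost coefficient $\lambda$ is small. In a smooth, bounded, simply connected domain, if the initial velocity and the target are smooth and satisfy the boundary conditions, we prove that for all small $\lambda$ the cost has a unique minimizer in $L^2(0,T;H^1)$, whatever the size of the data.

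We then take a fluid at rest in the disc and a smooth, steady, circular target which violates the slip condition. Uniqueness persists when the shear rate of the target at the wall is small enough. It fails when this rate exceeds a threshold which depends only on the time horizon and on the ratio of viscosity to elasticity. In that case, for every small $\lambda$ and every sufficiently large ball of admissible controls, no optimal state is circular and there is a continuum of optimal controls.
\end{abstract}

\maketitle

\section{Introduction}

The objective functional of a tracking problem balances the distance to a target against the size of the control, the latter being weighted by a coefficient $\lambda$. Accurate tracking calls for a small $\lambda$. Since the equations of a fluid are nonlinear, the problem is not convex, and the usual way to prove that it has only one solution is to take $\lambda$ large.

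This article concerns second grade fluids, a viscoelastic model with a viscosity $\nu$ and an elastic parameter $\alpha$. In two dimensions the equations are globally well posed in $H^3$; see \cite{CO} for the no-slip condition and \cite{BR} for the Navier slip condition.

For the slip condition, Arada and Cipriano \cite{AC} obtained optimal controls in bounded sets of forces, together with the first-order optimality system. Almeida, Chemetov and Cipriano \cite{ACC} proved second-order conditions and uniqueness when $\lambda$ exceeds a constant depending on the data and on the admissible set. Uniqueness for a large weight is also known for third grade fluids \cite{TC} and for the boundary control of mixing by second grade fluids \cite{Ki}. In the opposite direction, \cite{Pi} and \cite{CH} show, for semilinear and abstract tracking problems with a given weight, that specially chosen data produce several minimizers.

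Here we fix a smooth target and ask whether the optimal control is unique as $\lambda\to0$. The answer depends on the shear stress of the target at the wall.

If this stress vanishes, the optimal control is unique for all small $\lambda$ and for smooth data of any size, and no bound on the controls is needed (Theorem \ref{T1}). If it does not vanish, we study a fluid at rest in the disc with a steady circular target. The best circular motion then has a boundary layer of thickness $(\alpha^2\lambda)^{1/4}$. For a small wall stress this motion is the unique optimum (Theorem \ref{T2}). For a large one it is not even a local minimum: vortices as small as the layer lower the cost by at least $c\lambda^{3/4}$, and on large balls of controls there are infinitely many optimal controls (Theorem \ref{T3}). To our knowledge, neither uniqueness for small $\lambda$ nor this loss of symmetry was known for second grade fluids.

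We deduce global optimality from the smallness of the adjoint state, an idea used by Ahmad Ali, Deckelnick and Hinze \cite{ADH} for semilinear elliptic equations. Boundary layers in linear control problems go back to Lions \cite{Li}. The perturbation which breaks the symmetry is a wave packet tilted by the shear, as in the mechanism of Orr \cite{Or}, and we construct it by geometrical optics (cf.\ \cite{LH}).

Section 2 states the problem and proves a criterion for uniqueness. Section 3 treats targets which satisfy the slip condition, and Section 4 treats the disc.

\section{Formulation of the problem and preliminary results}

Let $\mathcal O\subset\mathbb R^2$ be bounded and simply connected, with smooth boundary $\Gamma$, unit normal $\mathrm n$ and unit tangent $\tau$. We fix $\alpha,\nu,T>0$ and put $Q=(0,T)\times\mathcal O$ and $\upsilon(y)=y-\alpha\Delta y$. The state equation is
\begin{equation}\label{state}
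\left\{\begin{array}{ll}
\partial_t\upsilon(y)-\nu\Delta y+\curl\upsilon(y)\times y+\nabla\pi=u,\quad \operatorname{div}y=0&\text{in }Q,\\[1mm]
y\cdot\mathrm n=0,\quad(\mathrm n\cdot Dy)\cdot\tau=0&\text{on }(0,T)\times\Gamma,\\[1mm]
y(0)=y_0&\text{in }\mathcal O,
\end{array}\right.
\end{equation}
where $Dy$ is the symmetric gradient. Throughout, $\lambda\in(0,1]$ is the cost coefficient and
$$\gamma=\nu/\alpha,\qquad\eps=\sqrt\lambda .$$
The constants $c,C>0$ may depend on the data, but never on $\lambda$.

We write $\|\cdot\|$, $\|\cdot\|_Q$ and $\|\cdot\|_{k,\ell}$ for the norms of $L^2(\mathcal O)$, $L^2(Q)$ and $W^{k,\ell}(\mathcal O)$, and $L^pX$ for $L^p(0,T;X)$. Let $H$ be the space of divergence-free $L^2$ fields tangent to $\Gamma$, and let $\mathbb P$ be the projector onto $H$. Set
$$V=H\cap H^1,\qquad W=\{v\in V\cap H^2:(\mathrm n\cdot Dv)\cdot\tau=0\text{ on }\Gamma\},$$
and $(v,z)_V=(v,z)+2\alpha(Dv,Dz)$. By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$ norm. The operator $A=-\mathbb P\Delta$, with domain $W$, is self-adjoint and nonnegative. With $M=I+\alpha A$ we have $(Mv,z)=(v,z)_V$.

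Elliptic regularity for the stream function \cite{ADN} shows that $M^{-1}\mathbb P$ maps $W^{k,\ell}$ boundedly into $W^{k+2,\ell}$, for $k\ge0$ and $2\le\ell<\infty$. By interpolation, $H_s=D(M^{s/2})$ embeds in $H^s$ for $s\geq0$. Since $H=\nabla^\perp H_0^1$, we also have, for $v\in W$,
\begin{equation}\label{ell}
\|v\|_{H^2}\le C\|\curl Mv\|_{H^{-1}},\qquad\|v\|_{3,\ell}\le C\|\curl Mv\|_{L^\ell}.
\end{equation}

With $B(v,z)=\mathbb P(\curl\upsilon(v)\times z)$, the state equation reads
$$\mathcal N(y):=M\partial_ty+\nu Ay+B(y,y)=\mathbb Pu .$$
Let $\mathcal U=L^2H^1$, and let $\mathcal U_L$ be its closed ball of radius $L$ centred at $0$. For $y_0\in W\cap H^3$ and $u\in\mathcal U$ there is a unique solution $y=S(u)\in L^\infty(W\cap H^3)$ with $\partial_ty\in L^2V$ (\cite{BR}, \cite[Proposition 3.2]{AC}). It satisfies
\begin{equation}\label{W3}
\|y\|_{L^\infty W^{3,\ell}}\le C\big(\|y_0\|_{3,\ell}+\|u\|_{L^1W^{1,\ell}}\big).
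\end{equation}
For $\ell=2$ this is contained in the cited proposition. For $2<\ell<\infty$ it follows from the case $\ell=2$, from \eqref{ell}, and from the transport equation for $q=\curl My$:
\begin{equation}\label{q}
\partial_tq+y\cdot\nabla q+\gamma q=\curl(u+\gamma y).
\end{equation}

Let $[\phi,z]=\phi\cdot\nabla z-z\cdot\nabla\phi$. If $\phi,z\in V\cap H^2$, then $[\phi,z]\in V$, because its stream function $\pm\,\phi\times z$ lies in $H^2\cap H^1_0$. For $v\in W\cap H^3$, integration by parts gives
\begin{equation}\label{B}
(B(v,z),\phi)=(v,[\phi,z])_V=-(B(v,\phi),z).
\end{equation}
In particular, for $y,z\in W\cap H^3$,
\begin{equation}\label{Blin}
|(B(z,y)+B(y,z),\phi)|\le C\|y\|_{H^3}\|\phi\|_{H^2}\|z\|_V .
\end{equation}
We denote by $|\phi|_\eps$ the smallest constant such that
$$|(z,[\phi,z])_V|\le|\phi|_\eps\,\|z\|_V\big(\|z\|_V+\eps^{-1/2}\|z\|\big),\qquad\forall z\in W.$$
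This is a seminorm in $\phi$.

\begin{lemma}\label{L1}
Let $\ell>2$, $\phi\in V\cap W^{2,\ell}$ and $z\in W$. Then $|(z,[\phi,z])_V|\le C\|\phi\|_{2,\ell}\|z\|_V^2$. Moreover,
$$|\phi|_\eps\le C\|\phi\|_{2,\ell},\qquad|\phi|_\eps\le C\big(\|D\phi\|_\infty+\sqrt\eps\,\|\nabla D\phi\|_\infty\big).$$
\end{lemma}

\textbf{Proof.} We have $(z,[\phi,z])=-(z,D\phi\,z)$ and
$$\nabla[\phi,z]=\phi\cdot\nabla(\nabla z)-z\cdot\nabla(\nabla\phi)+\nabla z\nabla\phi-\nabla\phi\nabla z .$$
Multiply by $Dz$ and integrate. The first term gives zero. In the matrix commutator, the antisymmetric part of $\nabla\phi$ gives zero pointwise. Hence
$$|(z,[\phi,z])_V|\le C\int_{\mathcal O}|D\phi|\,(|z|^2+|\nabla z|^2)+|\nabla D\phi|\,|z|\,|\nabla z|\,dx ,$$
and the H\"older and Sobolev inequalities give the result.\hfill$\blacksquare$

\bigskip

Given a target $y_d\in L^2(Q)$, the control problem is
$$(\mathcal P)\qquad\text{minimize}\quad J(u)=\tfrac12\|S(u)-y_d\|_Q^2+\tfrac\lambda2\|u\|_Q^2\quad\text{over }u\in\mathcal U_{ad}.$$
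An adjoint state at $y=S(u)$ is a function $p\in L^\infty W$ with $\partial_tp\in L^2V$ and $p(T)=0$ such that, for all $\phi\in W\cap H^3$,
\begin{equation}\label{adj}
-(\partial_tp,\phi)_V+\nu(Ap,\phi)+(B(\phi,y)+B(y,\phi),p)=(y-y_d,\phi).
\end{equation}
By \eqref{B}, this is a transport equation:
\begin{equation}\label{adjT}
\mathcal L_yp:=\partial_tp+[y,p]-\gamma p+M^{-1}\big(\gamma p+B(y,p)\big)=-M^{-1}\mathbb P(y-y_d).
\end{equation}

\begin{theorem}\label{T0}\cite[Theorem 1.1]{AC}
Let $y_0\in W\cap H^3$, and let $\mathcal U_{ad}\subset\mathcal U$ be nonempty, bounded, closed and convex. Then $(\mathcal P)$ has a solution $u$, and its adjoint state $p$ satisfies
$$\int_0^T(\lambda u+p,v-u)\,dt\ge0,\qquad\forall v\in\mathcal U_{ad}.$$
\end{theorem}

\begin{definition}
A control $\bar u\in\mathcal U$ is a \emph{strong global minimizer} if
$$J(u)-J(\bar u)\ge\tfrac14\|S(u)-S(\bar u)\|_Q^2+\tfrac\lambda4\|u-\bar u\|_Q^2,\qquad\forall u\in\mathcal U .$$
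\end{definition}

Such a control is the only solution of $(\mathcal P)$ for every admissible set containing it, in particular for $\mathcal U$ and for all large balls $\mathcal U_L$.

\begin{lemma}\label{L2}
Let $\bar u\in\mathcal U$ and $\bar y=S(\bar u)$, with $\int_0^T|\bar y|_\eps^2\,dt\le\Lambda$. For $u\in\mathcal U$ put
$$w=u-\bar u,\qquad z=S(u)-\bar y,\qquad E^2=\|z\|_Q^2+\lambda\|w\|_Q^2 .$$
There is a constant $C_\Lambda$, independent of $u$ and $\lambda$, such that
\begin{equation}\label{stab}
\|z\|_{L^\infty V}^2\le C_\Lambda\frac{E^2}{\eps},\qquad
\int_0^T|(B(z,z),\phi)|\,dt\le C_\Lambda\frac{E^2}{\eps}\Big(\int_0^T|\phi|_\eps^2\,dt\Big)^{1/2}
\end{equation}
for all $\phi\in L^2(V\cap H^2)$. If, in addition, $p=-\lambda\bar u$ is an adjoint state at $\bar y$ and
\begin{equation}\label{crit}
\Big(\int_0^T|p|_\eps^2\,dt\Big)^{1/2}\le\frac{\eps}{4C_\Lambda},
\end{equation}
then $\bar u$ is a strong global minimizer.
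\end{lemma}

\textbf{Proof.} The difference of the states solves
\begin{equation}\label{z}
M\partial_tz+\nu Az+B(z,\bar y)+B(\bar y,z)+B(z,z)=\mathbb Pw,\qquad z(0)=0 .
\end{equation}
Testing with $z$ and using \eqref{B}, we find
$$\frac d{dt}\|z\|_V^2\le2(w,z)+2(B(z,z),\bar y)\le\frac2\eps\big(\|z\|^2+\lambda\|w\|^2\big)+C(1+|\bar y|_\eps^2)\|z\|_V^2 .$$
Gronwall's lemma gives the first bound in \eqref{stab}. The second follows from it and from the definition of $|\phi|_\eps$. Next,
\begin{equation}\label{expand}
J(u)-J(\bar u)=\tfrac12E^2+\int_0^T(\bar y-y_d,z)+\lambda(\bar u,w)\,dt .
\end{equation}
If $p=-\lambda\bar u$ is an adjoint state, then \eqref{adj} and \eqref{z} show that the integral equals $-\int_0^T(B(z,z),p)\,dt$. Under \eqref{crit} its modulus is at most $E^2/4$.\hfill$\blacksquare$

\section{Uniqueness for targets satisfying the slip condition}

\begin{theorem}\label{T1}
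Let $y_0\in W\cap C^\infty(\overline{\mathcal O})$, and let $y_d\in C^\infty(\overline Q)$ satisfy $y_d(t)\in W$ for all $t$. There exists $\lambda_0>0$ such that $J$ has a strong global minimizer for every $\lambda\in(0,\lambda_0)$.
\end{theorem}

We do not assume that $y_d(0)=y_0$. The proof compares the optimal state in a very large ball with an explicit initial layer, and then verifies \eqref{crit}.

\medskip

\textbf{Proof.} We fix $\ell$ by $1-2/\ell=1/50$, so that $H^{k+1/8}\subset W^{k,\ell}$, and we take $\eps$ small.

\textit{Step 1. The initial layer.} Let $b_0=y_0-y_d(0)$. For $\phi\in W$, Green's formula and the trace theorem give
$$|(Ab_0,A\phi)|\le C\big(\|\phi\|+\|\phi\|_{L^2(\Gamma)}\big)\le C\|\phi\|_{H_{3/4}} .$$
Thus $Ab_0\in H_{5/4}$ and $b_0\in H_{13/4}$. Put $b(t)=\exp(-tM^{-1}/\eps)b_0$, so that $\eps M\partial_tb=-b$. By the spectral theorem,
$$\|b(t)\|_{H^s}\le C(1+t/\eps)^{-(13/4-s)/2},\qquad0\le s\le13/4 .$$
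In particular,
\begin{equation}\label{b}
\begin{gathered}
\|b\|_{L^1H^{9/8}}\le C\eps,\qquad\|b\|_{L^1H^2}+\|b(T)\|_{H^2}\le C\eps^{5/8},\\
\|b\|_{L^2H^3}+\|b(T)\|_{H^3}\le C\eps^{1/8},\qquad\|b\|_{L^2H^{25/8}}\le C\eps^{1/16}.
\end{gathered}
\end{equation}
Also $\|b\|_{L^\infty H^4}\le C/\eps$, since $b=b_0-\eps^{-1}\int_0^tM^{-1}b$.

Let $\bar y=y_d+b$, which is bounded in $L^\infty H^3$ and equals $y_0$ at $t=0$. Put $u_d=\mathcal N(y_d)$ and $g=u_d-b/\eps$. Then $\bar y=S(\bar u)$, where
$$\bar u=\mathcal N(\bar y)=g+f,\qquad f=\nu Ab+B(b,\bar y)+B(y_d,b).$$
We have $\|f\|_Q\le C\eps^{1/8}$ and $\|\bar u\|_{L^2V}\le C/\eps$. Hence $\bar u$ belongs to
$$\mathcal B=\{v\in L^2V:\|v\|_{L^2V}\le\eps^{-3}\}.$$
Let $u$ solve $(\mathcal P)$ with $\mathcal U_{ad}=\mathcal B$, let $y=S(u)$, and let $p$ be its adjoint state. We use the notation $w,z,E$ of Lemma \ref{L2}.

\textit{Step 2. The optimal state is close to $\bar y$.} Set $\bar p=-\lambda g=\eps b-\eps^2u_d$. By \eqref{expand},
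$$0\ge\tfrac12E^2+\int_0^T(b,z)-(\bar p,w)+\eps^2(f,w)\,dt .$$
We test \eqref{z} with $\bar p$ and integrate by parts in time, observing that
$$-(\partial_t\bar p,z)_V=(b,z)+\eps^2(\partial_tu_d,z)_V .$$
From \eqref{Blin}, \eqref{stab} and \eqref{b} we obtain
\begin{align*}
\Big|\int_0^T(b,z)-(\bar p,w)\,dt\Big|
&\le C\big(\|\bar p(T)\|_V+\eps^2+\|\bar p\|_{L^1H^2}\big)\|z\|_{L^\infty V}+C\|\bar p\|_{L^2H^3}\frac{E^2}\eps\\
&\le C\eps^{9/8}E+C\eps^{1/8}E^2 .
\end{align*}
The term containing $f$ is at most $C\eps^{9/8}E$. Therefore
\begin{equation}\label{close}
\|z\|_Q\le C\eps^{9/8},\qquad\|w\|_Q\le C\eps^{1/8}.
\end{equation}

\textit{Step 3. The constraint is inactive.} By \eqref{q}, the function $\zeta=\curl Mz$ solves
$$\partial_t\zeta+y\cdot\nabla\zeta+\gamma\zeta=\curl(w+\gamma z)-\operatorname{div}(z\,\curl M\bar y).$$
The right-hand side is bounded in $H^{-1}$ by $C(\|w\|+\|z\|_{H^2})$. We test with functions of $H_0^1$ transported by the flow of $y$ and use \eqref{ell}. As long as $\int_0^t\|\nabla z\|_\infty\le1$, this gives
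$$\|z(t)\|_{H^2}\le C\int_0^t(\|w\|+\|z\|_{H^2})\,ds,$$
whence $\|z(t)\|_{H^2}\le C\eps^{1/8}$. On the other hand, $\|z\|_{H^3}\le C\eps^{-3}$ by \eqref{W3}. Thus
$$\|\nabla z\|_\infty\le C\|z\|_{2,\ell}\le C\|z\|_{H^2}^{49/50}\|z\|_{H^3}^{1/50}\le C\eps^{1/16}.$$
By continuation this holds on $[0,T]$, and so
\begin{equation}\label{lip}
\|y\|_{L^\infty W^{2,\ell}}\le C .
\end{equation}

Taking the $V$ product of \eqref{adjT} with $p$ and using Lemma \ref{L1}, we get $\|p\|_{L^\infty V}\le C$. Hence $-p/\lambda\in\mathcal B$. Choosing $v=-p/\lambda$ in Theorem \ref{T0} yields $u=-p/\lambda$.

\textit{Step 4. The adjoint state is small.} Now $u\in L^\infty H^2$, so $y\in L^\infty W^{3,\ell}$ by \eqref{W3}. Let $v=u-g=w+f$, so that $\|v\|_Q\le C\eps^{1/8}$. We have
$$\mathcal L_yu=\lambda^{-1}M^{-1}(b+z),\qquad\partial_tg=\partial_tu_d+\lambda^{-1}M^{-1}b .$$
The singular terms cancel, and
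\begin{equation}\label{v}
\mathcal L_yv=\lambda^{-1}M^{-1}z-\partial_tu_d-(\mathcal L_y-\partial_t)g,\qquad v(T)=-g(T).
\end{equation}
Thus $\partial_tv+[y,v]-\gamma v\in L^1W^{2,\ell}$. Since the flow of $y$ is of class $W^{3,\ell}$, integration along it shows that $Y=\|v\|_{L^\infty W^{2,\ell}}$ is finite.

We differentiate \eqref{v} up to twice in space and perform $L^\ell$ estimates. The transport term drops out, and \eqref{lip} controls every term which does not contain three derivatives of $y$. The remaining terms are bounded by $C(\|v\|_\infty+\|g\|_\infty)\|y\|_{3,\ell}$. Gronwall's lemma gives
\begin{align*}
Y\le C\Big(1+\|g(T)\|_{2,\ell}&+\lambda^{-1}\|z\|_{L^1L^\ell}+\|g\|_{L^1W^{3,\ell}}\\
&+\big(\|v\|_{L^1L^\infty}+\|g\|_{L^1L^\infty}\big)\|y\|_{L^\infty W^{3,\ell}}\Big).
\end{align*}
By \eqref{close} and \eqref{lip},
$$\|z\|_{L^1L^\ell}\le C\|z\|_Q^{49/50}\|z\|_{L^2H^1}^{1/50}\le C\eps^{17/16}.$$
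By \eqref{b},
$$\|g\|_{L^1W^{1,\ell}}\le C,\qquad\|g(T)\|_{2,\ell}+\|g\|_{L^2W^{3,\ell}}\le C\eps^{-15/16}.$$
Together with \eqref{W3}, these bounds imply
$$Y\le C\eps^{-15/16}+C\big(1+\|v\|_{L^1L^\infty}\big)\big(1+\|v\|_{L^1W^{1,\ell}}\big).$$
With $\vartheta=\ell/(3\ell-2)\in(0,1)$, the Gagliardo--Nirenberg inequalities read
$$\|v\|_\infty\le C\|v\|^{1-\vartheta}\|v\|_{2,\ell}^{\vartheta},\qquad\|v\|_{1,\ell}\le C\|v\|^{\vartheta}\|v\|_{2,\ell}^{1-\vartheta}.$$
Consequently
$$Y\le C\eps^{-15/16}+C(Y^\vartheta+Y^{1-\vartheta})+C\eps^{1/8}Y,$$
and $Y\le C\eps^{-15/16}$. It follows that $p=-\eps^2(v+g)$ satisfies $\|p\|_{L^2W^{2,\ell}}\le C\eps^{17/16}$. By \eqref{lip} and Lemma \ref{L1}, we can apply Lemma \ref{L2} at the control $u$, and \eqref{crit} holds for small $\eps$.\hfill$\blacksquare$

\section{Targets violating the slip condition in the disc}

In this section $\mathcal O$ is the unit disc, with polar coordinates $(r,\theta)$, and $y_0=0$. A field is called \emph{circular} if it has the form $U(r)e_\theta$. The target $y_d=h(r)e_\theta$ is circular, independent of time and smooth on $\overline{\mathcal O}$. Its \emph{wall shear rate} is
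$$\sigma=h(1)-h'(1)=-2(\mathrm n\cdot Dy_d)\cdot\tau|_\Gamma .$$
The functional $J$ and the balls $\mathcal U_L$ are invariant under rotations.

\subsection{The best circular motion}

If $y$ and $p$ are circular, then $B(y,p)=0$, and $(B(\phi,y),p)=0$ for every $\phi$. Hence the state equation and the adjoint equation are linear on circular fields, and the problem restricted to circular states is diagonalized by $A$. For the eigenvalue $\mu$, put
$$\rho=\eps(1+\alpha\mu),\qquad\beta=\frac{\nu\mu}{1+\alpha\mu},\qquad\omega=(\rho^{-2}+\beta^2)^{1/2}.$$
We have to minimize $\int_0^T(m-1)^2+\rho^2(\partial_tm+\beta m)^2\,dt$ subject to $m(0)=0$. The minimizer solves
$$\rho^2(-\partial_t^2m+\beta^2m)=1-m,\qquad(\partial_tm+\beta m)(T)=0,$$
and is given by
\begin{equation}\label{m}
m=\frac{1-\eta}{1+\rho^2\beta^2},\qquad
\eta=\frac{\omega\cosh\omega(T-t)+\beta\sinh\omega(T-t)+\beta\sinh\omega t}{\omega\cosh\omega T+\beta\sinh\omega T}.
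\end{equation}
Regarding $m$ and $\varpi=\rho(\partial_tm+\beta m)$ as functions of $(t,\mu)$, we set
$$y^\circ=m(t,A)y_d,\qquad u^\circ=\eps^{-1}\varpi(t,A)y_d .$$
For fixed $\lambda$, the function $m$ and its time derivatives are $O(\mu^{-2})$. Thus $y^\circ\in C^1([0,T];H_4)$ and $u^\circ\in C^1([0,T];W)$. By construction, $y^\circ=S(u^\circ)$, the function $-\lambda u^\circ$ is an adjoint state at $y^\circ$, and
\begin{equation}\label{circ}
J(u)\ge J(u^\circ)\quad\text{whenever }u\in\mathcal U\text{ and }S(u)\text{ is circular}.
\end{equation}

\begin{lemma}\label{L3}
For $t\in(0,T]$ and complex $\mu$ with $|\arg\mu|\le\pi/16$, we have
\begin{gather}
|m|\le\frac C{1+|\rho|^2},\qquad|\varpi|\le C\,\frac{|\rho|+e^{-ct/|\rho|}}{1+|\rho|^2},\label{m1}\\
\Big|m-\frac t{t+\rho}\Big|\le C\min\Big(\frac{|\rho|}t,\frac t{|\rho|}\Big)+C\min\Big(|\rho|,\frac1{|\rho|}\Big).\label{m2}
\end{gather}
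For $t\in[T/2,T]$ we also have
\begin{equation}\label{m3}
|1-m|\le C\min(1,|\rho|),\qquad|m|+|\partial_tm|\le C(1+|\rho|^2)^{-1}.
\end{equation}
\end{lemma}

\textbf{Proof.} The arguments of $\rho$, $\beta$ and $\omega$ lie in $[-\pi/16,\pi/16]$, and $|\beta|\le C$. Moreover $|\beta|\ge c$ when $|\rho|$ is large. Hence $|\omega|$ is comparable to $1+|\rho|^{-1}$, and $|1+\rho^2\beta^2|=|\rho\omega|^2$ is comparable to $1+|\rho|^2$. With $a=\beta/\omega$,
$$\eta=\frac{(1+a)e^{-\omega t}+(1-a)e^{-\omega(2T-t)}+a\big(e^{-\omega(T-t)}-e^{-\omega(T+t)}\big)}{(1+a)+(1-a)e^{-2\omega T}}.$$
Since $\operatorname{Re}a\ge0$ and $\operatorname{Re}\omega\ge c$, the denominator is bounded away from zero. Thus
$$|\eta-e^{-\omega t}|\le C/|\omega|,\qquad|\partial_t\eta|\le C\big(1+|\omega|e^{-c|\omega|t}\big),$$
which gives \eqref{m1} and \eqref{m3}.

If $|\rho|\le1$, then $\omega=\rho^{-1}+O(|\rho|)$, so $m=1-e^{-t/\rho}+O(|\rho|)$ and \eqref{m2} follows. If $|\rho|\ge1$, both terms on the left of \eqref{m2} are $O(|\rho|^{-1})$.\hfill$\blacksquare$

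\subsection{Uniqueness for a small wall shear rate}

The field $y_1=\frac12(r-r^3)e_\theta$ has wall shear rate $1$. Every target considered here can therefore be written as $y_c+\sigma y_1$, with $y_c\in W$ smooth and circular.

\begin{theorem}\label{T2}
For every smooth circular $y_c\in W$ there exist $\sigma_*,\lambda_0>0$ such that, if $y_d=y_c+\sigma y_1$ with $|\sigma|<\sigma_*$ and $\lambda<\lambda_0$, then $u^\circ$ is a strong global minimizer.
\end{theorem}

\textbf{Proof.} Let $\Delta_D$ be the Dirichlet Laplacian. A circular field $v\in W$ satisfies $Av=-\Delta v$, and $Dv=0$ on $\Gamma$. Hence
$$Df(A)y_1=f(-\Delta_D)Dy_1$$
when $f(A)$ is a resolvent, and by approximation for every continuous $f$ vanishing at infinity.

On the rays $\arg\mu=\pm\pi/16$ one has
$$\|\nabla^j(\mu+\Delta_D)^{-1}F\|_\infty\le C(1+|\mu|)^{j/2-1}\|F\|_\infty,\qquad j=0,1 .$$
For $j=0$, this holds because the Dirichlet heat semigroup is bounded and holomorphic of angle $\pi/2$ on $L^1$ \cite{Ou}, and by duality. For $j=1$ one uses the inequality $\|\nabla F\|_\infty^2\le C\|F\|_\infty\|\Delta F\|_\infty$, valid for $F$ vanishing on $\Gamma$ \cite[Lemma A.2]{BBH}.

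Let $f$ be holomorphic between the rays and $O(|\mu|^{-1})$ at infinity. The Cauchy integral along the rays, parametrized by $|\rho|$, gives
$$\eps^{j/2}\|\nabla^jf(-\Delta_D)Dy_1\|_\infty\le C\int|f|\,|\rho|^{j/2-1}\,d|\rho|,\qquad j=0,1 .$$
We apply this to $\varpi$ for $j=0,1$, to $m$ for $j=1$, and to $m-t/(t+\rho)$ for $j=0$. The multiplier $t/(t+\rho)$ itself defines a contraction of $L^\infty$, by the maximum principle. Lemmas \ref{L1} and \ref{L3} yield
$$|m(t,A)y_1|_\eps\le C,\qquad|\varpi(t,A)y_1|_\eps\le C\log(2T/t).$$

As in Step 1 of the proof of Theorem \ref{T1}, we have $y_c\in H_3$. By \eqref{m1}, $\|m(t,A)y_c\|_{H^3}\le C$, and $\|\varpi(\cdot,A)y_c\|_{L^2H^3}\to0$ as $\eps\to0$ by dominated convergence. Thus, for $|\sigma|\le1$,
$$|y^\circ|_\eps\le C,\qquad\Big(\int_0^T|\lambda u^\circ|_\eps^2\,dt\Big)^{1/2}\le\eps\big(C|\sigma|+o(1)\big),$$
and Lemma \ref{L2} applies.\hfill$\blacksquare$

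\subsection{Non-uniqueness for a large wall shear rate}

\begin{theorem}\label{T3}
There exists $\sigma^*>0$, depending only on $\nu/\alpha$ and $T$, with the following property. Let $y_d$ be a smooth, steady, circular target with $|\sigma|>\sigma^*$. Then there are $c,\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$ and all $L\ge L_0(\lambda)$,
\begin{equation}\label{gain}
\min_{\mathcal U_L}J\le J(u^\circ)-c\lambda^{3/4}.
\end{equation}
For such $\lambda$ and $L$, no optimal state of $(\mathcal P)$ with $\mathcal U_{ad}=\mathcal U_L$ is circular, and the rotations of any optimal control form a circle of optimal controls. Moreover $u^\circ$, which solves the first-order optimality system, is not a local minimizer in $\mathcal U$.
\end{theorem}

The proof rests on three lemmas. The first identifies the boundary layer of $y^\circ$, the second locates a favourable point in it, and the third constructs the perturbation. We use the variables
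$$\delta=(\alpha^2\lambda)^{1/4},\qquad x=(1-r)/\delta,\qquad k=\delta\sqrt\mu,$$
so that $\rho=\eps+k^2$. Let $m_*(t,k)$ be given by \eqref{m} with $\rho=k^2$ and $\beta=\gamma$. It is the limit of $m$ at fixed $k>0$, and so it satisfies \eqref{m3}. For $x>0$ define
\begin{gather*}
G(t,x)=\frac2\pi\int_0^\infty\frac{1-m_*\cos kx}{k^2}\,dk,\\
P(t,x)=(\partial_t+\gamma)G_{xx}=\frac2\pi\int_0^\infty(\partial_tm_*+\gamma m_*)\cos kx\,dk .
\end{gather*}
These functions depend only on $\gamma$ and $T$.

For $0<t<T$, the function $m_*$ is smooth and even in $k$. Since $\omega\ge k^{-2}$, the difference $m_*-(1+\gamma^2k^4)^{-1}$ and its time derivatives vanish to infinite order at $k=0$. For large $k$, $m_*$ is an analytic function of $k^{-4}$ which vanishes at infinity. Hence $G$ is smooth on $(0,T)\times(0,\infty)$, and $P$ decays faster than any power of $x$. By \eqref{m3}, $G_x$ and $P_x$ are continuous up to $t=T$, and $P(T,\cdot)=0$.

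\begin{lemma}\label{L4}
Write $y^\circ=Ue_\theta$, $u^\circ=u_\theta e_\theta$ and $q^\circ=\curl My^\circ$. As $\lambda\to0$,
$$\frac1\delta\Big(\frac Ur-h(1)\Big)\to\sigma G,\qquad\frac\delta\alpha u_\theta\to-\sigma P,\qquad\frac{\delta^3}\alpha\partial_rq^\circ\to-\sigma G_{xxxx},$$
uniformly for $(t,x)$ in compact subsets of $(T/2,T)\times(0,\infty)$.
\end{lemma}

\textbf{Proof.} The circular eigenfunctions of $A$ are $\phi_je_\theta$, where $\phi_0=r$, $\mu_0=0$ and
$$\phi_j=\mathrm J_1(\sqrt{\mu_j}\,r)/\mathrm J_1(\sqrt{\mu_j}),\qquad j\ge1 .$$
Here $\sqrt{\mu_j}$ are the positive zeros of the Bessel function $\mathrm J_2$. For $j\ge1$ we have $\phi_j(1)=\phi_j'(1)=1$, $\int_0^1\phi_j^2r\,dr=1/2$, and $|\phi_j|\le C$ on $[1/2,1]$. Also $\sqrt{\mu_{j+1}}-\sqrt{\mu_j}\to\pi$.

Write $h=\sum d_j\phi_j$. Green's formula gives, for $j\geq1$,
$$\mu_jd_j=-2\sigma-2\int_0^1\Big(h''+\frac{h'}r-\frac h{r^2}\Big)\phi_j\,r\,dr\longrightarrow-2\sigma .$$
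Put $k_j=\delta\sqrt{\mu_j}$. The differential equation for $\phi_j$, written in the variable $x$, shows that $\phi_j(1-\delta x)-\cos k_jx\to0$ uniformly for bounded $k_j$ and $x$.

With $m_j=m(t,\mu_j)$ and $\beta_j=\beta(\mu_j)$, we have
\begin{gather*}
U-h=\sum(m_j-1)d_j\phi_j,\qquad u_\theta=\sum(1+\alpha\mu_j)(\partial_tm_j+\beta_jm_j)d_j\phi_j,\\
\partial_rq^\circ=-\sum\mu_j(1+\alpha\mu_j)m_jd_j\phi_j .
\end{gather*}
Multiply these series by $\delta^{-1}$, $\delta/\alpha$ and $\delta^3/\alpha$, respectively. By \eqref{m3}, the $j$th terms are then bounded by $C\delta/(1+k_j^2)$. We obtain dominated Riemann sums with asymptotic mesh $\pi\delta$, whose limits are
$$\frac{2\sigma}\pi\int_0^\infty\frac{1-m_*}{k^2}\cos kx\,dk,\qquad-\sigma P,\qquad\frac{2\sigma}\pi\int_0^\infty k^2m_*\cos kx\,dk .$$
The last one is $-\sigma G_{xxxx}$. Finally,
$$\frac1\delta\Big(\frac hr-h(1)\Big)\to\sigma x=\frac{2\sigma}\pi\int_0^\infty\frac{1-\cos kx}{k^2}\,dk ,$$
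which completes the first limit.\hfill$\blacksquare$

\begin{lemma}\label{L5}
There is a point $(t_0,x_0)\in(T/2,T)\times(0,\infty)$ at which
$$G_x>0,\qquad\partial_t\big(e^{-2\gamma t}P_x/G_x\big)<0 .$$
\end{lemma}

\textbf{Proof.} We have
$$G_x=\frac2\pi\arctan x+\frac2\pi\int_0^\infty\frac{m_*-e^{-k}}k\sin kx\,dk .$$
By \eqref{m3}, the functions $(m_*-e^{-k})/k$, $t\in[T/2,T]$, form a compact subset of $L^1(0,\infty)$. The Riemann--Lebesgue lemma provides $R$ such that $G_x>0$ on $[T/2,T]\times[R,\infty)$.

Let $P_1=P(T/2,\cdot)$. Its cosine transform has the same Taylor series at $k=0$ as $\gamma/(1+\gamma^2k^4)$. Hence
$$\int_0^\infty x^{4j+2}P_1(x)\,dx=0,\qquad j=0,1,2,\dots$$
Suppose that $P_1'\le0$ on $(R,\infty)$. Then $P_1\ge0$ there. If $P_1$ were positive at some $x>R$, the moments above would be positive for large $j$. So $P_1$ has bounded support and its cosine transform is entire. This is impossible, since the Taylor series has a finite radius of convergence.

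Thus $P_x(T/2,x_0)>0$ for some $x_0>R$. At this $x_0$, the function $e^{-2\gamma t}P_x/G_x$ is positive for $t=T/2$ and zero for $t=T$. The mean value theorem gives $t_0$.\hfill$\blacksquare$

\bigskip

For $K>0$, let $\Delta_K=\partial_x^2-K^2$ and
$$\mathcal R\varphi=(\partial_t+\gamma+iK\sigma G)\Delta_K^2\varphi-iK\sigma G_{xxxx}\varphi .$$
This will be the linearized equation inside the layer.

\begin{lemma}\label{L6}
There is $\sigma^*=\sigma^*(\gamma,T)$ such that, for every $\sigma>\sigma^*$, one can find $K>0$ and complex functions $\varphi,\xi_1,\xi_2\in C_c^\infty((T/2,T)\times(0,\infty))$ with $\mathcal R\varphi=\partial_x\xi_1+K\xi_2$ and
$$\mathcal H:=\iint|\varphi_x|^2+K^2|\varphi|^2+|\xi_1|^2+|\xi_2|^2-2K\sigma P\operatorname{Im}(\bar\varphi\Delta_K^2\varphi)\,dx\,dt<0 .$$
\end{lemma}

\textbf{Proof.} We take $K=\sigma^{1/4}$ and let $\sigma\to\infty$. In this proof, all constants depend only on $\gamma$ and $T$.

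\textit{Step 1. Symbols.} Fix a closed rectangle around $(t_0,x_0)$ on which both inequalities of Lemma \ref{L5} hold. Let $\mathcal S^l$ be the class of smooth functions $F(t,x,s)$, $s\in\mathbb R$, which vanish for $(t,x)$ outside this rectangle and satisfy
$$|\partial_{t,x}^i\partial_s^jF|\le C_{ij}\langle s\rangle^{l-j},\qquad\langle s\rangle=(1+s^2)^{1/2}.$$
We call $F$ Hermitian if $F(t,x,-s)=\overline{F(t,x,s)}$.

Let $\Theta=\int_{t_0}^tG\,dt'$. On the rectangle, $\Theta_x$ is $t-t_0$ times a smooth positive function, so $\Theta_{xx}/\Theta_x$ is smooth. Define
\begin{gather*}
\{F\}(t,x)=e^{-iK\sigma\Theta}F(t,x,\sigma\Theta_x),\\
\mathsf D=\partial_x+\frac{\Theta_{xx}}{\Theta_x}\,s\partial_s,\qquad\mathsf L=-is+K^{-1}\mathsf D .
\end{gather*}
Then
\begin{equation}\label{calc}
\partial_x\{F\}=K\{\mathsf LF\},\qquad(\partial_t+iK\sigma G)\{F\}=\{\partial_tF+\sigma G_x\partial_sF\}.
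\end{equation}
In particular $\Delta_K^2\{F\}=K^4\{\mathsf QF\}$, where
$$\mathsf Q=(\mathsf L^2-1)^2=\langle s\rangle^4+\sum_{l=1}^4K^{-l}\mathsf Q_l .$$
The operators $\mathsf Q_l$ do not depend on $K$, and map $\mathcal S^{-4}$ into $\mathcal S^0$. So does
$$\mathsf TF=i\,\frac{G_{xxxx}}{G_x}\int_0^sF\,ds' .$$
The operators $\mathsf L$, $\mathsf Q_l$ and $\mathsf T$ all preserve Hermitian symbols.

\textit{Step 2. The wave packet.} Let $a=e^{-\gamma t}\chi_1(t)\chi_2(x)$, where $\chi_1,\chi_2$ are real cut-off functions adapted to the rectangle, with $\chi_1=1$ near $t_0$ and $\chi_2\not\equiv0$. Set $F_j=0$ for $j<0$, $F_0=a\langle s\rangle^{-4}$, and
$$F_j=\langle s\rangle^{-4}\Big(\mathsf TF_{j-3}-\sum_{l=1}^4\mathsf Q_lF_{j-l}\Big),\qquad1\le j\le6 .$$
The symbol $F=\sum_{j=0}^6K^{-j}F_j$ is Hermitian and bounded in $\mathcal S^{-4}$. It satisfies
$$\mathsf QF=a+K^{-3}\mathsf TF+K^{-7}Z,$$
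with $Z$ bounded in $\mathcal S^0$.

Put $\varphi=\{F\}$. When we compute $\mathcal R\varphi$ by \eqref{calc}, the $s$-derivative of $\mathsf TF$ cancels the term containing $G_{xxxx}$. Since $\sigma=K^4$, there remains
\begin{equation}\label{res}
\mathcal R\varphi=K^4\{(\partial_t+\gamma)a\}+K\{Z'\},
\end{equation}
with $Z'$ bounded in $\mathcal S^0$.

For every $X\in\mathcal S^0$ we have $\{X\}=\partial_x\{X_1\}+K\{X_2\}$, where
$$X_1=\frac{isX}{K\langle s\rangle^2},\qquad X_2=\frac X{K\langle s\rangle^2}-\frac{\mathsf DX_1}K .$$
Both symbols are $O(K^{-1}\langle s\rangle^{-1})$, and their $(t,x)$-supports lie in that of $X$. We apply this to the two terms of \eqref{res}. The first is supported away from $t_0$, where $|\sigma\Theta_x|\ge cK^4$. This defines $\xi_1,\xi_2$, with
$$|\xi_1|+|\xi_2|\le CK^{-1}+C\langle\sigma\Theta_x\rangle^{-1},\qquad|\varphi_x|+K|\varphi|\le CK\langle\sigma\Theta_x\rangle^{-3}.$$
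As $\int\langle\sigma\Theta_x\rangle^{-2}dt\le C/\sigma$ over the rectangle, the first four terms of $\mathcal H$ contribute $O(K^{-2})$.

\textit{Step 3. The last term.} We have $\operatorname{Im}(\bar\varphi\Delta_K^2\varphi)=\partial_x\Phi$, where
$$\Phi=\operatorname{Im}\big(\bar\varphi\varphi_{xxx}-\bar\varphi_x\varphi_{xx}-2K^2\bar\varphi\varphi_x\big)=K^3f(t,x,\sigma\Theta_x)$$
and
$$f=\operatorname{Im}\big(\bar F\,\mathsf L^3F-\overline{\mathsf LF}\,\mathsf L^2F-2\bar F\,\mathsf LF\big).$$
Being the imaginary part of a Hermitian symbol, $f$ is odd in $s$. Moreover $f=2s\langle s\rangle^{-6}a^2+O(K^{-1})$ in $\mathcal S^{-5}$. Because $f$ is odd, its primitive $g=\int_{-\infty}^sf\,ds'$ lies in $\mathcal S^{-4}$, and
$$g=-\tfrac12a^2\langle s\rangle^{-4}+O(K^{-1})\quad\text{in }\mathcal S^{-4}.$$
Along $s=\sigma\Theta_x$ we have $\sigma G_xf=\frac d{dt}g-\partial_tg$. Integrating by parts in $x$ and then in $t$, we find that the last term of $\mathcal H$ equals
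$$2\sigma^2\iint P_x\,f(t,x,\sigma\Theta_x)\,dx\,dt=-2\sigma\iint\Big(\partial_t\frac{P_x\,g}{G_x}\Big)(t,x,\sigma\Theta_x)\,dx\,dt .$$
We replace $t$ by the variable $s=\sigma\Theta_x$, with $ds=\sigma G_x\,dt$. By dominated convergence and $\int\langle s\rangle^{-4}ds=\pi/2$,
$$\lim_{\sigma\to\infty}\mathcal H=\frac\pi2\int\frac{\chi_2^2}{G_x}\,\partial_t\Big(\frac{e^{-2\gamma t}P_x}{G_x}\Big)\Big|_{t=t_0}\,dx<0 .$$
This proves the lemma.\hfill$\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{T3}.} After a reflection we may assume $\sigma>\sigma^*$. We fix $K,\varphi,\xi_1,\xi_2$ as in Lemma \ref{L6} and let $\lambda\to0$. Let $N$ be the integer part of $K/\delta$, and put
$$\mathsf e=e^{iN(\theta-h(1)t)},\qquad\psi=\delta^2\operatorname{Re}\big(\mathsf e\,\varphi(t,x)\big),\qquad z=\nabla^\perp\psi=\psi_re_\theta-r^{-1}\psi_\theta e_r .$$
For small $\delta$, the field $z$ is smooth and compactly supported in $Q$. For real $\kappa$, the field $y^\circ+\kappa z$ is therefore the state associated with the control
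$$u_\kappa=\mathcal N(y^\circ+\kappa z)=u^\circ+\kappa w+\kappa^2B(z,z)\in\mathcal U,$$
where $w=M\partial_tz+\nu Az+B(z,y^\circ)+B(y^\circ,z)$.

The rotation by $\pi/N$ fixes $y^\circ$ and $y_d$, and changes $z$ into $-z$. So the polynomial $J(u_\kappa)$ is even in $\kappa$, and
\begin{equation}\label{quart}
\begin{split}
J(u_\kappa)-J(u^\circ)={}&\frac{\kappa^2}2\Big(\|z\|_Q^2+\lambda\|w\|_Q^2+2\lambda\int_0^T(u^\circ,B(z,z))\,dt\Big)\\
&+\frac{\kappa^4}2\lambda\|B(z,z)\|_Q^2 .
\end{split}
\end{equation}

We compute each term, using $\lambda\alpha^2=\delta^4$ and the area element $\delta r\,dx\,d\theta$. Inside a real part, $o(1)$ denotes a function of $(t,x)$ which has a fixed compact support and tends uniformly to zero. First,
$$\|z\|_Q^2=\pi\delta^3\iint|\varphi_x|^2+K^2|\varphi|^2\,dx\,dt+o(\delta^3).$$

Next, $\zeta=\curl Mz=-\alpha\delta^{-2}\operatorname{Re}\big(\mathsf e\,(\Delta_K^2\varphi+o(1))\big)$ and $B(z,z)=-\mathbb P(\zeta\nabla\psi)$. Hence $\lambda\|B(z,z)\|_Q^2\le C\delta^3$. By Lemma \ref{L4},
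\begin{align*}
2\lambda\int_0^T(u^\circ,B(z,z))\,dt&=-2\lambda\int_Qu_\theta\,\zeta\,r^{-1}\psi_\theta\\
&=-2\pi\delta^3K\sigma\iint P\operatorname{Im}(\bar\varphi\Delta_K^2\varphi)\,dx\,dt+o(\delta^3).
\end{align*}

Finally, by Lemma \ref{L4} again,
\begin{align*}
\curl w&=\Big(\partial_t+\frac Ur\partial_\theta\Big)\zeta-\nu\Delta^2\psi-r^{-1}\psi_\theta\,\partial_rq^\circ\\
&=-\alpha\delta^{-2}\operatorname{Re}\big(\mathsf e\,(\partial_x\xi_1+K\xi_2+o(1))\big).
\end{align*}
For a suitable choice of the term $o(1)$ below, this is exactly the curl of
$$\mathbf X=\frac\alpha\delta\Big(r^{-1}\operatorname{Re}(\mathsf e\,\xi_1)\,e_\theta+\operatorname{Re}\big(-i\mathsf e\,(\xi_2+o(1))\big)e_r\Big).$$
The disc is simply connected, so $w=\mathbb P\mathbf X$. Therefore
$$\lambda\|w\|_Q^2\le\lambda\|\mathbf X\|_Q^2=\pi\delta^3\iint|\xi_1|^2+|\xi_2|^2\,dx\,dt+o(\delta^3).$$

Inserting these relations into \eqref{quart}, we obtain
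$$J(u_\kappa)-J(u^\circ)\le\delta^3\Big(\frac\pi2\big(\mathcal H+o(1)\big)\kappa^2+C\kappa^4\Big).$$
Since $\mathcal H<0$, the control $u^\circ$ is not a local minimizer when $\lambda$ is small. Choosing a small $\kappa\neq0$ independent of $\lambda$, we get \eqref{gain} for $L\ge L_0(\lambda):=\|u_\kappa\|_{\mathcal U}$. The minimum is attained by Theorem \ref{T0}.

By \eqref{circ}, no optimal state is circular. A rotation invariant control has a circular state, so no optimal control is rotation invariant. Its stabilizer in the group of rotations is then finite, and its orbit is homeomorphic to a circle.\hfill$\blacksquare$

\bigskip

Let us point out that the hypothesis of Theorem \ref{T3} involves the target only through the number $h(1)-h'(1)$. This number can be changed at will by a smooth circular perturbation which is supported near the wall and is arbitrarily small in $C^{0,s}$, for any fixed $s<1$. Thus every circular target with a unique cheap optimal control is close, in that norm, to one for which uniqueness fails for all small $\lambda$ on sufficiently large balls. We have not determined what happens for wall shear rates between $\sigma_*$ and $\sigma^*$, nor for targets which violate the slip condition in other domains.

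\begin{thebibliography}{99}

\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, Comm. Pure Appl. Math. 12 (1959), 623--727.

\bibitem{ADH} A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, arXiv:1503.07086.

\bibitem{ACC} A. Almeida, N. V. Chemetov, F. Cipriano, On the uniqueness of the optimal control for two-dimensional second grade fluids, arXiv:2409.00537.

\bibitem{AC} N. Arada, F. Cipriano, Optimal control of non-stationary second grade fluids with Navier-slip boundary conditions, arXiv:1511.01134.

\bibitem{BBH} F. Bethuel, H. Brezis, F. H\'elein, Asymptotics for the minimization of a Ginzburg--Landau functional, Calc. Var. Partial Differential Equations 1 (1993), 123--148.

\bibitem{BR} A. V. Busuioc, T. S. Ratiu, The second grade fluid and averaged Euler equations with Navier-slip boundary conditions, Nonlinearity 16 (2003), 1119--1149.

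\bibitem{CH} C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, Math. Control Relat. Fields 12 (2022).

\bibitem{CO} D. Cioranescu, E. H. Ouazar, Existence and uniqueness for fluids of second grade, in: Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar VI, Pitman, 1984.

\bibitem{Ki} K. Kinra, Boundary control for optimal mixing by two-dimensional second-grade fluids, arXiv:2609.09946.

\bibitem{LH} A. Lifschitz, E. Hameiri, Local stability conditions in fluid dynamics, Phys. Fluids A 3 (1991), 2644--2651.

\bibitem{Li} J.-L. Lions, Perturbations singuli\`eres dans les probl\`emes aux limites et en contr\^ole optimal, Lecture Notes in Math. 323, Springer, 1973.

\bibitem{Or} W. M'F. Orr, The stability or instability of the steady motions of a perfect liquid and of a viscous liquid, Proc. Roy. Irish Acad. A 27 (1907), 9--138.

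\bibitem{Ou} E. M. Ouhabaz, Gaussian estimates and holomorphy of semigroups, Proc. Amer. Math. Soc. 123 (1995), 1465--1474.

\bibitem{Pi} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, J. Eur. Math. Soc. 25 (2023), 2127--2162.

\bibitem{TC} Y. Tahraoui, F. Cipriano, Optimal control of two dimensional third grade fluids, arXiv:2206.15334.

\end{thebibliography}

\end{document}
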